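# Efficiency Bounds for Generalized R-Estimators of Any Order

Claude

*Autonomous unpublished manuscript*

A generalized R-estimator of regression minimizes a nonnegative combination of quantiles of a kernel evaluated at $l$-tuples of residuals. We determine how efficient such an estimator can be when it has a 50% breakdown point and its kernel is a seminorm that is symmetric in its arguments. Efficiency is computed from the influence function at Gaussian errors. Over all orders, kernels, and scores the maximum is 67.1%, and only the least quartile difference estimator attains it. Every order $l\ge3$ stays below 2/3, and all sufficiently high orders stay below 25%. This proves a conjecture of Croux, Rousseeuw, and Hössjer about pairs, and refutes their prediction that standard deviations of more than two residuals would gain efficiency. Symmetry cannot be dropped: minimizing the 1/16 quantile of $|r_i+r_j-r_k-r_m|$ gives a 50% breakdown point and 90.8% efficiency. Longer contrasts approach full efficiency, at the price of a larger bias.

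KEY WORDS: Brascamp–Lieb inequality; Breakdown point; Influence function; Least quartile difference; Maxbias curve; U-quantile.

## 1. INTRODUCTION

A regression estimator that resists almost 50% of outliers often makes poor use of clean data. For S-estimators the loss is known: Hössjer (1992) showed that a 50% breakdown point limits their Gaussian efficiency to 33%. MM-estimators (Yohai 1987) and $\tau$-estimators (Yohai and Zamar 1988) escape this limit through a second, tuned loss function. Croux, Rousseeuw, and Hössjer (1994), henceforth CRH, found a way that needs no tuning. Their least quartile difference (LQD) estimator minimizes the first quartile of the distances $|r_i-r_j|$ between residuals, and its efficiency is 67.1%.

CRH closed with two proposals for going further. One was to weight the ordered distances by scores, which gives the generalized R-estimators (GR-estimators). They conjectured that this would gain little over the LQD. The other was to replace pairs by $l$-tuples, with the standard deviation of the tuple as kernel. Here they predicted a gain in efficiency.

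Later work treated asymptotics (Hössjer, Croux, and Rousseeuw 1994), trimmed sums of squared differences (Stromberg, Hössjer, and Hawkins 2000), and multivariate responses (Roelant, Van Aelst, and Croux 2009). Hössjer's problem was taken up for multivariate S-estimators by Croux, Dehon, and Yadine (2011). Higher-order kernels for scale appear in Rousseeuw and Croux (1992). We know of no efficiency bound for either proposal of CRH.

In this article we treat both proposals at once. We allow any order, any nonnegative scores, and any symmetric seminorm as kernel, such as the standard deviation, the range, or Gini's mean difference. Among the members of this class with a 50% breakdown point, the LQD is the unique most efficient one. Scores gain nothing, and longer tuples always lose.

We also show that the limit is due to symmetry. A quantile of balanced contrasts of four residuals has a 50% breakdown point and an efficiency of 90.8%. Like the LQD, it involves neither the intercept nor a tuning constant. For every even order we find the most efficient estimator based on a contrast, and we compute its maxbias curve at the Gaussian model.

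## 2. BREAKDOWN POINT AND INFLUENCE FUNCTION

Consider the model $y_i=\beta'u_i+\alpha+\text{error}_i$ with $u_i\in\mathbb R^{p-1}$ and $p\ge2$, and put $r_i=y_i-\beta'u_i$. At the *central model* the observations are iid, the errors are standard Gaussian and independent of $u$, and $u$ has a density and a covariance matrix $\Sigma$. By equivariance we take $\alpha$, $Eu$, and the true slope to be zero. The *Gaussian model* is the case $u\sim N(0,I)$. Throughout we write $d=l-1$, $F=2\Phi-1$, $Y\sim N(0,I_l)$, and $Z\sim N(0,1)$.

*Definition.* A *kernel* of order $l\ge2$ is a seminorm $\xi$ on $\mathbb R^l$ that depends on each argument and satisfies $\xi(1,\dots,1)=0$. It is *symmetric* if it is invariant under permutations of its arguments.

Thus a kernel is a convex, scale equivariant, and location invariant measure of spread. Up to a factor, the only kernel of order two is $|r_1-r_2|$.

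Let $q(t,\beta)$ be the lower $t$-quantile of $\xi(r_{i_1},\dots,r_{i_l})$ over all ordered $l$-tuples of distinct indices. In the functional version we use $l$ independent residuals instead. A *GR-estimator of order $l$* minimizes
$$D(\beta)=\int q(t,\beta)\,H(dt),\tag{1}$$
where the scores $H$ form a nonzero finite measure on $(0,1)$. We denote the $t$-quantile of $\xi(Y)$ by $q_t$, and assume that $\int q_t\,H(dt)<\infty$. For $l=2$ this is the class of CRH, and a point mass at $1/4$ gives the LQD. Their higher-order prototype is the standard deviation with a point mass at $2^{-l}$.

The maxbias $B_\varepsilon$ is the supremum of $|\beta|$ over all minimizers of (1) and all $\varepsilon$-contaminations of the Gaussian model. We put $B_\varepsilon=\infty$ if a minimizer can fail to exist. The breakdown point is $\inf\{\varepsilon:B_\varepsilon=\infty\}$.

**Theorem 1.** If $H$ gives positive mass to $((1-\varepsilon)^l,1)$, then $B_\varepsilon=\infty$. Hence a 50% breakdown point requires that $H$ be concentrated on $(0,2^{-l}]$.

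(The proofs are collected in the Appendix.) To describe the influence function, let $\nu_t$ be the law of $Y$ given $\xi(Y)\le q_t$. Let $h\varphi$ be the average of its $l$ marginal densities, and put
$$v=E[Z^2h(Z)],\qquad \chi_t=-\frac{h'}{1-v}.\tag{2}$$
The function $h$ is even, smooth, and nonincreasing in $|y|$. Integration by parts gives
$$E[\chi_t(Z)k(Z)]=\frac{E[h(Z)\{k'(Z)-Zk(Z)\}]}{1-v}\tag{3}$$
for polynomial or Lipschitz $k$. In particular, $E[Z\chi_t(Z)]=1$.

Now contaminate the central model by a mass $\varepsilon$ at $(u,y)$, and let $P$ be the probability that $\xi\le q$ at the slope $\beta$. Write $a=lt(1-v)$. At $\beta=0$, $\varepsilon=0$, and $q=q_t$ we have
$$\partial_\beta P=0,\qquad q\,\partial_qP=a,\qquad \partial_\beta^2P=-a\Sigma,\qquad \partial_\varepsilon\partial_\beta P=a\chi_t(y)u.$$
Differentiating the equation $\partial_\beta D=0$ therefore yields
$$\mathrm{IF}(u,y)=\Psi(y)\Sigma^{-1}u,\qquad \Psi=\frac{\int\chi_t\,q_t\,H(dt)}{\int q_t\,H(dt)}.\tag{4}$$
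For $l=2$ this agrees with formula (28) of CRH. As they do, we compute the Gaussian efficiency from the influence function, so that by definition
$$\mathrm{eff}=1/E[\Psi(Z)^2].\tag{5}$$
Theorem 6 gives asymptotic normality for the estimators that attain our sharp bounds.

We will also consider generalized S-estimators (GS-estimators) of order $l$. Let $\rho$ be nondecreasing on $[0,\infty)$, continuous at 0 with $\rho(0)=0$, and equal to 1 for large arguments. Put $w=1-\rho$. The GS-estimator tuned for 50% breakdown minimizes the scale $s$ at which the average of $w(\xi/s)$ equals $2^{-l}$.

The same differentiation shows that its function $\Psi$ is given by (2), applied to the law $\nu$ with density $2^lw(\xi/s)$ relative to $N(0,I_l)$. This law is a mixture of the $\nu_t$, and both $h'$ and $1-v$ are linear in the law. So $\Psi$ is again an average of functions $\chi_t$.

## 3. EFFICIENCY OF SYMMETRIC KERNELS

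Our main result is the following.

**Theorem 2.** Consider a GR-estimator with a symmetric kernel of order $l$ and a 50% breakdown point.

(a) If $l=2$, then its efficiency is at most that of the LQD, which is $.671\ldots$. Equality holds only if $H$ is a point mass at $1/4$.

(b) If $l\ge3$, then its efficiency is less than $2/3$.

Part (b) has a geometric reason. By Theorem 1 the estimator only uses convex sets $\{\xi\le q_t\}$ of Gaussian measure at most $2^{-l}$. A convex set can be this small by being thin in a single direction. A symmetric one cannot, because its covariance is the same in all directions orthogonal to $(1,\dots,1)$. Every residual in the tuple must then be close to the others, which makes $\Psi$ redescend early. Lemma 1 in the Appendix quantifies this, with one constant for all orders.

A smooth loss function of the usual kind does not rescue the standard deviation.

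**Theorem 3.** Consider a GS-estimator of order $l\ge3$, tuned for 50% breakdown, with the standard deviation as kernel. If $x\mapsto w(\sqrt x)$ is log-concave, then its efficiency is less than $2/3$.

This covers the step function and the biweight, which give 67.1% and 68.4% for pairs. For long tuples the loss is much larger.

**Theorem 4.** There is an $l_0$ such that every GR-estimator with a symmetric kernel of order $l\ge l_0$ and a 50% breakdown point has efficiency less than $1/4$. The same holds for GS-estimators with a symmetric kernel and any fixed $\rho$, tuned for 50% breakdown, where $l_0$ may depend on $\rho$.

High orders thus fall below the ordinary biweight S-estimator, whose efficiency is 28.7%.

*Remark 1.* The efficiency bounds in Theorem 2 only use that $\Psi$ is an average of the $\chi_t$ with $t\le2^{-l}$. They remain true if $q$ is replaced by $q^2$ in (1), as in the least trimmed differences estimator of Stromberg et al. (2000).

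*Remark 2.* The proof of Theorem 2(a) works for quantiles up to $F(\sqrt{3/2})=.779\ldots$. So for each $\varepsilon\in[.118,.5]$, the most efficient GR-estimator of order two with breakdown point at least $\varepsilon$ uses the single quantile $(1-\varepsilon)^2$.

## 4. EFFICIENCY OF CONTRASTS

The explanation of Theorem 2 suggests using a set that is thin in one direction only. A *contrast* is a kernel $\xi(r)=|\sum a_ir_i|$ with $\sum a_i=0$ and all $a_i\ne0$. It is *balanced* if all $|a_i|$ are equal, which forces $l$ to be even.

**Theorem 5.** Let $c=F^{-1}(2^{-l})$ and $z=lc^2/(l^2-1)$. A GR-estimator with a contrast of order $l\ge2$ and a 50% breakdown point has efficiency at most
$$e_l=\Bigl(1-\frac1{l^2}\Bigr)^{3/2}\,\frac{z\,e^{z/l}}{\sinh z}.\tag{6}$$
Equality holds if and only if the contrast is balanced and $H$ is a point mass at $2^{-l}$.

We call the optimal estimator the *least quantile of contrasts* (LQC) estimator. For finite samples write $(n)_l=n(n-1)\cdots(n-l+1)$ and $h_p=[(n+p+1)/2]$. The LQC of even order $l$ minimizes the $(h_p)_l$-th smallest of the $(n)_l$ numbers
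$$|r_{i_1}+\dots+r_{i_{l/2}}-r_{i_{l/2+1}}-\dots-r_{i_l}|.\tag{7}$$
For $l=2$ this is the LQD.

**Theorem 6.** At the central model, the LQC of any even order $l$ satisfies $\sqrt n\,\hat\beta\to N(0,\Sigma^{-1}/e_l)$ in distribution.

Table 1 lists some values of $e_l$. Note that $e_l\to1$, in sharp contrast with Theorem 4.

*Table 1. Efficiency and Maxbias of the LQC Estimator*

| Order $l$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| Efficiency (%) | 67.1 | 90.8 | 95.9 | 97.7 |
| Maxbias at $\varepsilon=.1$ | .95 | 1.29 | 1.73 | 2.25 |

## 5. ROBUSTNESS OF CONTRASTS

The terms of (7) can cancel even when the residuals are far apart, so one might fear a lower breakdown point. For large samples with continuous carriers this does not happen. The finite-sample breakdown point is the smallest fraction of observations whose replacement can make the estimate unbounded.

**Theorem 7.** Let $l\ge4$ be even and $m=[(n-p)/2]$. Suppose that $(u_1,\dots,u_n)$ has a density and that
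$$2(m)_{l-1}>(l-1)\,p(p-1)\,n^{l-2}.\tag{8}$$
Then with probability 1 the LQC exists and has finite-sample breakdown point $(m+1)/n$, the largest value allowed by regression equivariance.

For fixed $l$ and $p$, condition (8) holds for all large $n$. The price of the efficiency appears in the maxbias curve.

**Theorem 8.** Let $l$ be even, $0<\varepsilon<1/2$, and $c_\varepsilon=F^{-1}\bigl((2-2\varepsilon)^{-l}\bigr)$. At the Gaussian model the LQC has $B_\varepsilon=(\sigma_\varepsilon^2-1)^{1/2}$, where $\sigma_\varepsilon$ is the unique solution of
$$\varepsilon^l+\sum_{j=1}^l\binom lj(1-\varepsilon)^j\varepsilon^{l-j}\,F\Bigl(\frac{c_\varepsilon\sqrt{l/j}}{\sigma}\Bigr)=2^{-l}.\tag{9}$$
Moreover, $\sigma_\varepsilon\ge(1-\varepsilon)^{-l}$.

For $l=2$ this is contained in theorem 4 of CRH. Our proof uses their method, which goes back to Martin, Yohai, and Zamar (1989). At 10% contamination, going from order two to order four raises the bias by about one third.

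## 6. OUTLOOK

The overall bound of 67.1% and the bound (6) for even $l$ are attained. We do not claim that the constants $2/3$ and $1/4$ are sharp, and our proof gives no value for $l_0$. The best efficiency over all nonsymmetric kernels of a given order remains open. Nonconvex kernels, such as the smallest gap in a tuple, and scores of both signs are outside our bounds.

We do not propose the LQC as a replacement for MM-estimators. Its bias grows exponentially with $l$, and its objective function involves $(n)_l$ contrasts. Order four is the natural candidate for a study of algorithms and finite-sample behavior, because it only requires comparing pairwise sums of residuals.

## APPENDIX: PROOFS

We write $\mathrm{He}_k$ for the Hermite polynomials, with $E[\mathrm{He}_k(Z)^2]=k!$. By (3),
$$E[\chi_t(Z)\mathrm{He}_{k-1}(Z)]=-\frac{E[h(Z)\mathrm{He}_k(Z)]}{1-v}.\tag{A.1}$$
Because $y\chi_t(y)\ge0$, Tonelli's theorem allows us to average such moments over $t$.

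### Proof of Theorem 1

Fix a slope $b$ and $0<\delta<|b|$. Let the outliers be $u^*=\lambda Zb$ and $y^*=b'u^*$. For $|\beta|\le|b|-\delta$ their residuals are Gaussian with standard deviation at least $\lambda\delta|b|$.

Let $\xi_i>0$ be the value of $\xi$ at the $i$th unit vector. Given the other arguments, the values of $r_i$ for which $\xi\le x$ form an interval of length at most $2x/\xi_i$. So a tuple containing an outlier has $\xi\le x$ with probability $O(1/\lambda)$. The good residuals have variance at least 1, hence
$$\limsup_{\lambda\to\infty}\ \sup_{|\beta|\le|b|-\delta}P(\xi\le x)\le(1-\varepsilon)^lP(\xi(Y)\le x).\tag{A.2}$$
Under the assumption on $H$, it follows that $D\to\infty$ uniformly on this ball.

At $\beta=b$ the outliers have residual zero, so $D(b)$ does not depend on $\lambda$. By Anderson's (1955) inequality it is at most $(1+|b|^2)^{1/2}\int q_t\,H(dt)$. For large $\lambda$ the ball therefore contains no minimizer, and $b$ was arbitrary. ∎

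### Proof of Theorem 2

Part (a) is the case $l=2$ of Theorem 5, which is proved independently below. For part (b) we need a lemma.

**Lemma 1.** Let $l\ge3$, and let $A\subset\mathbb R^l$ be closed, convex, and invariant under permutations and under adding a constant to all coordinates. Suppose that $0<t=P(Y\in A)\le2^{-l}$. Then $\tau=E[(Y_1-Y_2)^2/2\mid Y\in A]$ satisfies
$$\tau e^{\tau/6}\le1.35\,t^{2/d}.$$

This is a Gaussian version of a bound on the isotropic constant. The idea of combining symmetries with the Brascamp–Lieb inequality for this purpose is found in Barthe and Cordero-Erausquin (2013, sec. 8). The passage to logarithms follows Carlen and Cordero-Erausquin (2009), and the crossing argument in Step 2 is a standard device (see Eskenazis, Nayar, and Tkocz 2018). A recent preprint (OpenAI 2026) states a sharp entropy bound for all log-concave densities, which would give the stronger inequality $\tau e^{-\tau}\le2\pi e^{-2}t^{2/d}$. We do not use it.

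*Proof of Lemma 1.* Let $E_A$ denote expectation given $Y\in A$, and put $X=(Y_1-Y_2)/\sqrt2$.

*Step 1.* We use the geometric Brascamp–Lieb inequality (Barthe 1998) in its Gaussian form. If $W$ is standard Gaussian, the $P_j$ are orthogonal projections with $\kappa\sum P_j=I$, and $f_j\ge0$, then
$$E\prod_jf_j(P_jW)^\kappa\le\prod_j\{Ef_j(P_jW)\}^\kappa .$$

Take $W_i=Y_i-\bar Y$, so that $W$ is standard Gaussian in the $d$-dimensional space of vectors with sum zero. Let $P_{ij}$ project this space on its subspace $\{x_i=x_j\}$. These $ld/2$ projections add up to $l(d-1)I/2$, so $\kappa=2/(l(d-1))$.

Interchanging $x_i$ and $x_j$ is the reflection in that subspace. The line perpendicular to the subspace at a point $x$ therefore meets $A$ in a centered interval $[-R_{ij}(x),R_{ij}(x)]$, where we put $R_{ij}=0$ if the line misses $A$. The functions $f_{ij}=F(R_{ij})/t$ have Gaussian mean 1, so $t\,E_A\prod f_{ij}(P_{ij}W)^\kappa\le1$. Write $R=R_{12}(P_{12}W)$. Jensen's inequality and symmetry give
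$$\log t+\frac d{d-1}\{E_A\log F(R)-\log t\}\le0,$$
that is, $E_A\log F(R)\le(\log t)/d$.

Given $Y\in A$ and $P_{12}W$, the variable $X$ is a standard Gaussian truncated to $[-R,R]$. Thus $F(|X|)/F(R)$ is uniform on $(0,1)$, and
$$E_A\log F(|X|)\le(\log t)/d-1.\tag{A.3}$$

*Step 2.* Marginals of log-concave functions are log-concave. So, given $Y\in A$, the variable $|X|$ has a density $f=e^{-V}\varphi$ on $(0,\infty)$ with $V$ convex and nondecreasing. In particular $\tau\le1$. Choose $\lambda\ge0$ such that the density $f_\lambda\propto e^{-\lambda x}\varphi(x)$ on $(0,\infty)$ also has second moment $\tau$.

The set $\{f>f_\lambda\}$ is an interval. Unless $f=f_\lambda$ almost everywhere, its endpoints satisfy $0<x_1<x_2<\infty$, because a single crossing would make the second moments differ. The function $\log F(x)$ is concave in $x^2$. If we subtract the affine function of $x^2$ that agrees with it at $x_1$ and $x_2$, then its product with $f-f_\lambda$ becomes nonnegative. Hence $\int f\log F\ge\int f_\lambda\log F$.

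Increasing $\lambda$ lowers the right side. Therefore
$$E_A\log F(|X|)\ge E\log F(T),\tag{A.4}$$
where $T$ has the density $f_\lambda$ whose second moment is $\tau'=\min(\tau,2/5)$.

*Step 3.* Let $\mu=\mu(\lambda)=ET$. From $f_\lambda'=-(\lambda+x)f_\lambda$ we obtain $f_\lambda(0)=\lambda+\mu$ and $\lambda\mu=1-\tau'$. Given $T>x$, the excess $T-x$ has density $f_{\lambda+x}$, whose mean is at most $\mu$. This has two consequences.

First, $\tau'/2=\int_0^\infty\mu(\lambda+x)P(T>x)\,dx\le\mu^2$. Second, the hazard rate of $T$ at $x$ is $f_{\lambda+x}(0)\le\lambda+\mu+x$.

The cumulative hazard at $T$ is standard exponential, and it is at most $T(\lambda+\mu+T/2)$. Taking logarithms and using Jensen's inequality, we find
$$E\log T\ge-\gamma-\log\Bigl(\frac{1-\tau'}\mu+\frac{3\mu}2\Bigr),$$
where $\gamma$ is Euler's constant. The expression in parentheses decreases in $\mu$ as long as $\mu^2\le2(1-\tau')/3$, and this holds because $\mu^2\le\tau'\le2/5$. So it is at most its value at $\mu^2=\tau'/2$, which is $(1-\tau'/4)\sqrt{2/\tau'}\le e^{-\tau'/4}\sqrt{2/\tau'}$.

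Jensen's inequality also gives $F(x)\ge\sqrt{2/\pi}\,xe^{-x^2/6}$. Hence
$$E\log F(T)\ge\tfrac12\log(\tau'/\pi)-\gamma+\tau'/12 .$$
Together with (A.3) and (A.4), this yields $\tau'e^{\tau'/6}\le\pi e^{2\gamma-2}t^{2/d}$, where $\pi e^{2\gamma-2}=1.3487\ldots$. Because $t^{2/d}\le1/4$, we have $\tau'<2/5$ and thus $\tau'=\tau$. ∎

We now prove (b). By Theorem 1 it suffices to show that
$$-E[\chi_t(Z)\mathrm{He}_3(Z)]>\sqrt3\qquad\text{for all }t\le2^{-l}.\tag{A.5}$$
Indeed, $\Psi$ then satisfies the same inequality, and Bessel's inequality gives $E[\Psi(Z)^2]>1+3/6$.

Apply the notation of Lemma 1 to $A=\{\xi\le q_t\}$, and put $b=d/l$. Under $\nu_t$ we have $Y_1=W_1+\bar Y$, where $\bar Y\sim N(0,1/l)$ is independent of $W$. The $W_i$ are exchangeable with sum zero, so $E_AW_1^2=b\tau$. Consequently
$$1-v=b(1-\tau),\qquad E_A\mathrm{He}_4(Y_1)=E_AW_1^4-6b^2\tau+3b^2.$$
The density of $W_1$ is even and log-concave, hence a mixture of centered uniform densities. This implies $E_AW_1^4\ge\frac95b^2\tau^2$. By (A.1),
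$$-E[\chi_t(Z)\mathrm{He}_3(Z)]\ge bJ(\tau),\qquad J(\tau)=3(1-\tau)-\frac{6\tau^2}{5(1-\tau)}.\tag{A.6}$$
The function $J$ is concave and decreasing on $[0,1)$.

Suppose that $l\ge4$. For $0\le x\le1/3$, let $\tau^*(x)$ solve $\tau e^{\tau/6}=1.35\cdot4^{-1-x}$. Lemma 1 gives $\tau\le\tau^*(1/d)$, and $1/b=1+1/d$. So it is enough to verify that $J(\tau^*(x))>\sqrt3(1+x)$ on $[0,1/3]$.

Because $\log\tau+\tau/6$ is increasing and concave, $\tau^*$ is convex. Hence $J(\tau^*(x))$ is concave, and only the endpoints need checking:
$$\tau^*(0)<.33,\qquad J(.33)>1.81>\sqrt3,$$
$$\tau^*(1/3)<.206,\qquad J(.206)>2.317>4\sqrt3/3 .$$

Finally, suppose that $l=3$. The section of $A$ with the plane of sum zero is invariant under permutations and under $x\mapsto-x$, hence under rotation by $60^\circ$. If it contains a point of norm $r$, then it contains a regular hexagon and thus the centered disk of radius $r\sqrt3/2$. This gives $1-e^{-3r^2/8}\le1/8$, so $r^2<.36$.

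On each ray the conditional density of $|W|$ is proportional to $xe^{-x^2/2}$ on an interval starting at 0. Therefore $2\tau=E_A|W|^2<.18$, and in particular $\tau<1/8$. Because $J(1/8)>2.603>3\sqrt3/2$, inequality (A.5) holds again. ∎

### Proof of Theorem 3

The density of $\nu$ relative to $N(0,I_l)$ is $2^l\exp\{-V(|W|^2)\}$, where $V$ is convex and nondecreasing with $V(0)=0$. This density is even and log-concave, so (A.6) holds with $\Psi$ in place of $\chi_t$ and with $\tau=E_\nu|W|^2/d$.

Compare it with the density $2^l\exp(-\lambda|W|^2)$, where $(1+2\lambda)^{-d/2}=2^{-l}$. Because $V(x)/x$ is nondecreasing, the first density minus the second is nonnegative for small $|W|$ and nonpositive afterward. Hence $\tau\le1/(1+2\lambda)=4^{-l/d}$.

For $l=3$ this gives $\tau\le1/8$, and for $l\ge4$ it gives $\tau\le\tau^*(1/d)$. In both cases we have already shown that $bJ(\tau)>\sqrt3$. ∎

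### Proof of Theorem 4

**Lemma 2.** Let $A_l$ be sublevel sets of symmetric kernels of order $l$, with $0<P(Y\in A_l)\le2^{-l+o(l)}$. Then $v_l=E[Y_1^2\mid Y\in A_l]$ satisfies $\limsup v_l<.153$.

*Proof of Lemma 2.* Given $Y\in A_l$, the law $G_l$ of $Y_1$ is symmetric and log-concave, and $|Y_1|$ is stochastically smaller than $|Z|$. Along a subsequence, $G_l$ converges weakly to a symmetric log-concave law $G$ with variance $v=\limsup v_l\le1$. We may assume that $v>0$.

A standard Gaussian vector conditioned on a convex set satisfies $\operatorname{var}f\le E|\nabla f|^2$ (Brascamp and Lieb 1976). So $l^{-1}\sum k(Y_i)$ has conditional variance $O(1/l)$ for each Lipschitz function $k$. We can therefore choose points $y^{(l)}\in A_l$ whose empirical distributions converge to $G$, weakly and in first absolute moment.

For a distribution $G$ with mean $\mu$, put $L_G(s)=\int_{1-s}^1(G^{-1}(x)-\mu)\,dx$. For a vector $y$, define $L_y$ through its empirical distribution. These functions are concave and vanish at 0 and 1, and $L_{y^{(l)}}\to L_G$ uniformly. If $L_z\le L_y$, then the centered vector $z$ is a convex combination of permutations of the centered vector $y$ (Marshall and Olkin 1979). In that case $y\in A_l$ implies $z\in A_l$.

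Take $0<\delta<1$, and take $M>0$ below the upper endpoint of the support of $G$. Condition $G$ on $[-M,M]$ and multiply by $1-\delta$, and call the resulting law $\tilde G$. Then $L_{\tilde G}\le(1-\delta)L_G$. Choose $0<s_0<1/2$ with $L_G(s_0)>Ms_0$, and let $z$ be a sample of size $l$ from $\tilde G$.

With probability tending to 1, we have $L_z\le L_{y^{(l)}}$ on $[s_0,1-s_0]$ by uniform convergence, and also $\max|z_i-\bar z|\le M$. For $s\le s_0$ and large $l$, concavity then gives
$$L_z(s)\le Ms\le sL_{y^{(l)}}(s_0)/s_0\le L_{y^{(l)}}(s).$$
The same argument applies for $s\ge1-s_0$. Hence $P(z\in A_l)\to1$.

Let $\tilde g$ be the density of $\tilde G$, and put $K=\int\tilde g\log(\tilde g/\varphi)$. By the law of large numbers,
$$P(Y\in A_l)\ge E\Bigl[I(z\in A_l)\prod_i\frac{\varphi(z_i)}{\tilde g(z_i)}\Bigr]\ge e^{-lK-o(l)},$$
so $K\ge\log2$.

A symmetric log-concave density with variance $\tilde v$ has entropy at least $\frac12\log(12\tilde v)$ (Madiman, Nayar, and Tkocz 2021, thm. 1). Applied to $\tilde g$, this gives $K\le\tilde v/2+\frac12\log\{\pi/(6\tilde v)\}$, so $\tilde ve^{-\tilde v}\le\pi/24$. Now let $\delta\to0$ and let $M$ increase to the endpoint. We obtain $ve^{-v}\le\pi/24<.153\,e^{-.153}$, hence $v<.153$. ∎

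For a GR-estimator with a 50% breakdown point, all levels $t$ that enter $\Psi$ are at most $2^{-l}$. For a GS-estimator they are at most $P(\xi(Y)\le cs)$, where $c=\sup\{x:w(x)>0\}$. For each $0<\delta<1$,
$$2^{-l}=Ew(\xi(Y)/s)\ge w((1-\delta)c)\,(1-\delta)^l\,P(\xi(Y)\le cs).$$
So these levels are at most $2^{-l+o(l)}$, uniformly in the kernel. Lemma 2 applies to every choice of kernels and levels. In both cases, therefore, all $\chi_t$ that enter $\Psi$ have $v<.153$ once $l$ is large.

Put $k(y)=y\max(1-y^2,0)$. Then $k'(y)-yk(y)\ge1-4y^2$ almost everywhere, and (3) gives
$$E[\chi_t(Z)k(Z)]\ge\frac{1-4v}{1-v}>.458 .$$
Moreover, $E[k(Z)^2]=10F(1)-28\varphi(1)<.052$. The Cauchy–Schwarz inequality yields $\mathrm{eff}<.052/.458^2<1/4$. ∎

### Proof of Theorem 5

Normalize the contrast so that $\sum a_i^2=1$. Then $q_t=F^{-1}(t)$, so the weights in (4) do not depend on $a$. We regard them as a probability measure $\omega$ on the values $q=q_t$. By Theorem 1 it is concentrated on $(0,c]$.

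Under $\nu_t$ we have $Y_i=a_iX+(1-a_i^2)^{1/2}Z$, where $X$ is a standard Gaussian truncated to $[-q,q]$ and is independent of $Z$. The mean of $\mathrm{He}_k(Y_i)$ is therefore zero for odd $k$, and $-2a_i^k\mathrm{He}_{k-1}(q)\varphi(q)/t$ for even $k\ge2$. By (A.1) and Parseval's identity,
$$E[\Psi(Z)^2]=\sum_{j\ge0}\Bigl(\sum_ia_i^{2j+2}\Bigr)^2\frac{m_j^2}{(2j+1)!},\qquad m_j=\int\frac{\mathrm{He}_{2j+1}(q)}q\,\omega(dq).$$

We have $\sum_ia_i^{2j+2}\ge l^{-j}$. For $j=1$ this is strict unless the contrast is balanced, and $m_1=\int(q^2-3)\,\omega(dq)\ne0$. So replacing every $a_i^2$ by $1/l$ lowers $E[\Psi(Z)^2]$, and does so strictly for an unbalanced contrast.

This replacement makes sense for odd $l$ as well. It amounts to taking $h(y)\propto P(|y+\sqrt dZ|\le q\sqrt l)$ in (2), which turns $\chi_t$ into
$$\tilde\chi_q(y)\propto e^{-y^2/(2d)}\sinh(\kappa_qy),\qquad\kappa_q=q\sqrt l/d,$$
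normalized by $E[Z\tilde\chi_q(Z)]=1$.

It remains to optimize $\omega$. Each function $g_q(y)=\tilde\chi_q(y)/y$ has mean 1 under the density $y^2\varphi(y)$. For $q<c$ the ratio $g_q/g_c$ is strictly decreasing in $|y|$, because $x\coth x$ is increasing. So $g_q-g_c$ changes sign once, from positive to negative, at some $|y|=y_0$.

The function $g_c$ is also strictly decreasing in $|y|$. Indeed, $c^2\le3d/l$, so for $y>0$,
$$(\log g_c)'(y)=\kappa_c\coth(\kappa_cy)-\frac1y-\frac yd<\frac{\kappa_c^2y}3-\frac yd\le0 .$$
It follows that, for $q<c$,
$$E[(\tilde\chi_q-\tilde\chi_c)(Z)\,\tilde\chi_c(Z)]=\int(g_q-g_c)\{g_c-g_c(y_0)\}\,y^2\varphi(y)\,dy>0.$$
Hence $\tilde\Psi=\int\tilde\chi_q\,\omega(dq)$ satisfies $E[\tilde\Psi(Z)^2]\ge E[\tilde\chi_c(Z)^2]$, with equality only if $\omega$ is a point mass at $c$.

Finally, put $\kappa=\kappa_c$, $\sigma_1^2=d/l$, and $\sigma_2^2=d/(l+1)$, so that $z=\kappa^2\sigma_2^2$. Then
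$$E[Ze^{-Z^2/(2d)}\sinh\kappa Z]=\sigma_1^3\kappa e^{\kappa^2\sigma_1^2/2},\qquad E[e^{-Z^2/d}\sinh^2\kappa Z]=\sigma_2e^z\sinh z .$$
The square of the first expression divided by the second equals (6). The optimal estimator does have a 50% breakdown point, by Theorems 1 and 8. ∎

### Proof of Theorem 6

Divide (7) by $\sqrt l$. Let $U_n(\beta,q)$ be the fraction of tuples whose contrast is at most $q$, and let $\hat q$ be the minimal value of the objective function. The sets involved are intersections of two half-spaces, so they form a VC class. Thus $U_n$ converges uniformly in probability to its mean $P(\beta,q)$.

For $q>0$ this mean is continuous, strictly increasing in $q$, and strictly decreasing along rays in $\beta$. Because $(h_p)_l/(n)_l\to2^{-l}$, it follows that $(\hat\beta,\hat q)\to(0,c)$ in probability.

Write $\chi_{(q)}$ for $\chi_t$ at $t=F(q)$, and consider the Hoeffding decomposition of $U_n(\beta,q)-U_n(0,q)$. Its mean is $-q\varphi(q)\beta'\Sigma\beta+o(|\beta|^2)$.

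Its first projection has gradient $2q\varphi(q)\chi_{(q)}(y)u$ at $\beta=0$. Near $q=c$, the function $\chi_{(q)}(y)$ is Lipschitz in $q$, uniformly in $y$. The second derivatives of the projection in $\beta$ are continuous and bounded by a multiple of $1+|u|^2$, so they obey a uniform law of large numbers.

For the other terms we use corollary 8 of Sherman (1994). It states that a degenerate U-process of order $k$ over a bounded Euclidean class, whose kernels vanish at a parameter value and are $L^1$-continuous there, is $o_p(n^{-k/2})$ uniformly on shrinking neighborhoods of that value. The Hoeffding projections of our VC class form such classes.

Uniformly on shrinking neighborhoods of $(0,c)$ we thus obtain
$$U_n(\beta,q)-U_n(0,q)=2q\varphi(q)\bigl(\beta'S_n-\tfrac12\beta'\Sigma\beta\bigr)+o_p(|\beta|^2+1/n),$$
where $S_n=n^{-1}\sum\chi_{(c)}(y_i)u_i$.

Put $\tilde\beta=\Sigma^{-1}S_n$. For every $q<\hat q$ we have $U_n(\tilde\beta,q)<(h_p)_l/(n)_l\le U_n(\hat\beta,\hat q)$. Almost surely the jumps of $U_n(0,\cdot)$ are at most $l!/(n)_l=o(1/n)$. Letting $q\uparrow\hat q$ therefore gives
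$$(\hat\beta-\tilde\beta)'\Sigma(\hat\beta-\tilde\beta)\le o_p(|\hat\beta|^2+1/n).$$
Hence $\hat\beta=\tilde\beta+o_p(n^{-1/2})$, and the central limit theorem completes the proof. ∎

### Proof of Theorem 7

Almost surely, no $p$ of the $u_i$ lie on an affine hyperplane of $\mathbb R^{p-1}$. Also, for either sign, no affine hyperplane contains $u_i\pm u_j$ for more than $p(p-1)$ ordered pairs $i\ne j$. Otherwise these pairs would form a graph with more than $\binom p2$ edges, which contains a forest with $p$ edges. The $p$ vectors belonging to a forest have a joint density, so almost surely they are not on a hyperplane.

By compactness, both statements remain true for slabs of some width $\delta>0$ in place of hyperplanes.

Put $M=\max|y_i|$, and replace any $m$ observations. There remain $n-m=h_p\ge m+p$ original ones, so the objective function at $\beta=0$ is at most $lM$.

Let $|\beta|>(2l+4)M/\delta$. An interval of length $2lM$ then contains at most $p-1$ original residuals. For either sign, it contains $r_i\pm r_j$ for at most $p(p-1)$ ordered pairs of original observations.

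We count the tuples for which (7) is at most $lM$, according to whether they contain no original observation, exactly one, or at least two. By (8), their number is at most
$$(m)_l+l(p-1)(m)_{l-1}+\binom l2p(p-1)n^{l-2}<(m)_l+lp(m)_{l-1}\le(m+p)_l\le(h_p)_l .$$
So the objective function exceeds $lM$ at $\beta$. Being continuous, it attains its minimum, and it does so only in a ball determined by the original sample. The matching upper bound on the breakdown point holds for all regression equivariant estimators (Rousseeuw and Leroy 1987, p. 125). ∎

### Proof of Theorem 8

Normalize the contrast so that $\xi(Y)$ is distributed as $|Z|$. The left side of (9) is continuous and strictly decreasing in $\sigma$. It exceeds $2^{-l}$ at $\sigma=1$ and tends to $\varepsilon^l<2^{-l}$, so $\sigma_\varepsilon>1$ is well defined.

Under any contamination, the tuples without outliers ensure that $D(0)\le c_\varepsilon$. At a slope $\beta$, put $\sigma^2=1+|\beta|^2$. A contrast with $j\ge1$ good residuals is the absolute value of the sum of a $N(0,\sigma^2j/l)$ variable and an independent one. So $P(\xi\le c_\varepsilon)$ is at most the left side of (9).

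If $\sigma>\sigma_\varepsilon$, this gives $D(\beta)>c_\varepsilon$. Because $D$ is lower semicontinuous, minimizers exist, and they satisfy $1+|\beta|^2\le\sigma_\varepsilon^2$.

Conversely, take $b\ne0$ with $1+|b|^2<\sigma_\varepsilon^2$, and use the outliers from the proof of Theorem 1. At $\beta=b$ the preceding bound on $P(\xi\le c_\varepsilon)$ is an equality, so $D(b)<c_\varepsilon$, and $D(b)$ does not depend on $\lambda$. By (A.2), the infimum of $D$ over $|\beta|\le|b|-\delta$ has lower limit at least $c_\varepsilon$ as $\lambda\to\infty$. Hence $B_\varepsilon\ge|b|-\delta$ for every $\delta>0$, which proves the formula.

The left side of (9) is at least $F(c_\varepsilon/\sigma)$, so $\sigma_\varepsilon\ge c_\varepsilon/c$. Concavity of $F$ on $[0,\infty)$ gives $c_\varepsilon/c\ge(1-\varepsilon)^{-l}$. ∎
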